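# A Short Least-Squares Proof of the Approximate Farkas Lemmas

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximate Farkas lemmas of Todd and Ye say that the least norm of a solution to a finite linear system is the reciprocal of the least residual of a normalized certificate of its infeasibility. We prove them from first principles, for arbitrary norms, including attainment of the minima and the infeasible cases. The certificate is obtained as a limit of least-squares violations over balls. No separation theorem, duality theorem, or closedness of finitely generated cones is used, and the classical Farkas lemma is a by-product. We also give direct proofs of Todd and Ye's stopping theorem for homogeneous self-dual algorithms, under their centrality and convergence assumptions, and of their lemma comparing stopping rules for infeasible-interior-point methods that reduce primal and dual infeasibility at the same rate.

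**Key words:** linear programming, Farkas lemma, gauge duality, least squares, stopping rules

## 1 Introduction

An iterative method for linear programming that is halted after finitely many steps rarely has an exact proof of infeasibility in hand. Todd and Ye [12] determined what an inexact proof is worth: it bounds the norm of every feasible point from below, and the best such bound is sharp. We take this result, Lemma 2.1 of [12], as the main theorem of their paper, and our aim is to simplify its proof. We also treat its companion, Lemma 2.2, and its principal algorithmic application, Theorem 3.2.

The proof in [12] is a reduction to the gauge duality theorem of Freund [4], which contains all the difficulty. Friedlander, Macêdo, and Pong [5] later developed gauge duality using polarity and Fenchel duality, and Pólik and Terlaky [9] extended the approximate Farkas lemma to conic problems. Formulas for the least norm of a solution go back at least to Fan [3]. A recent Hilbert-space treatment is that of Pouchol, Trélat, and Zhang [10], where attainment in the dual problem needs additional conditions.

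The shortest earlier route that we know to the full statement has two stages. One first separates the feasible polyhedron from a ball. One then writes the separating inequality as a combination of the constraints, using the affine Farkas lemma (see Schrijver [11]). But the Farkas lemma is a special case of the result sought, so a complete proof along these lines must include a proof of it. Kager [7] gives a particularly short one, using representations of minimal support to show that finitely generated cones are closed, followed by a nearest-point argument.

Here a single argument replaces both stages. We minimize the squared violation of the constraints over a ball too small to contain a solution, and let the ball grow. The normalized violations have a limit point, which after scaling is an optimal certificate. Only compactness and the first-order condition at a minimum are needed.

Section 2 contains this proof. Sections 3 and 4 derive results on stopping rules without any duality theory, and Section 5 summarizes.

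## 2 Approximate Farkas Lemmas

For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$, the problems of interest are

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Each space carries an arbitrary norm $\|\cdot\|$, with dual norm $\|g\|^*:=\max\{g^Tz:\|z\|\le1\}$. The componentwise positive part of a vector $a$ is $a_+$. As in [12], an infeasible minimization problem has value $+\infty$, and the product of $0$ and $+\infty$ is read as $1$. We put $1/\infty:=0$.

We first prove the case of Freund's theorem that is quoted in [12].

**Lemma 2.1** *For any real matrix $M$ and vector $h$ of matching size, let*

$$\alpha:=\min\{\|z\|: Mz\ge h\},\qquad \beta:=\min\{\|M^Tr\|^*: h^Tr=1,\ r\ge0\}.$$

*Then $\alpha\beta=1$, and each minimum is attained if its problem is feasible.*

**Proof.** The first problem minimizes a norm over a closed set, so its minimum is attained if it is feasible. If $\alpha=0$, then $h\le0$ and $\beta=+\infty$. Assume therefore that $0<\alpha\le+\infty$. Feasible $z$ and $r$ satisfy $1=h^Tr\le r^TMz\le\|M^Tr\|^*\|z\|$, so $\beta\ge1/\alpha$. It remains to find a feasible $r$ with $\|M^Tr\|^*\le1/\alpha$.

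Take radii $0<\rho_k<\alpha$ tending to $\alpha$, and let $z^k$ minimize

$$f(z):=\tfrac12\|(h-Mz)_+\|_2^2\quad\text{over the ball }\ \|z\|\le\rho_k.$$

The ball contains no solution of $Mz\ge h$, so the violation $(h-Mz^k)_+$ is nonzero. Let $r^k$ be this violation scaled to Euclidean length one. Since $\nabla f(z)=-M^T(h-Mz)_+$, the first-order condition says that $z^k$ maximizes $(M^Tr^k)^Tz$ over the ball. Hence

$$\rho_k\|M^Tr^k\|^*=(r^k)^TMz^k<h^Tr^k,$$

where the inequality holds because $r^k$ is positive only on constraints that $z^k$ violates. Pass to a subsequence along which $r^k\to r$. Then $r\ge0$, $r\ne0$, and

$$h^Tr\ge0,\qquad \|M^Tr\|^*\le h^Tr/\alpha. \tag{2.1}$$

For large $k$, $r^k_i>0$ whenever $r_i>0$. Thus $r$ too is positive only on constraints that $z^k$ violates, and so

$$r^TMz^k<h^Tr. \tag{2.2}$$

If $h^Tr=0$, then (2.1) gives $M^Tr=0$, and (2.2) reads $0<0$. Therefore $h^Tr>0$, and $r/h^Tr$ is the required vector. $\square$

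**Remark.** The ingredients have a history. Dax [2] proves the Farkas lemma using a least-squares residual as the certificate. Multipliers are obtained as limits of normalized quadratic-penalty violations by McShane [8]. The observation behind (2.2), and its use to exclude degenerate multipliers for linear constraints, come from the enhanced Fritz John theory of Hestenes [6] and of Bertsekas and Ozdaglar [1]. A similar comparison of supports occurs in [7]. Our contribution is to run this argument over balls whose radii approach $\alpha$. The first-order condition then produces the dual norm, and one limit settles the sharp constant, attainment, and the infeasible case together.

The lemma is best read as follows. Call $(g,t):=(M^Tr,h^Tr)$, with $r\ge0$, a *combination* of the system $Mz\ge h$. An equation counts as two opposite inequalities, so its multiplier is free in sign. Then *the least norm of a solution is the reciprocal of the least value of $\|g\|^*$ over combinations with $t=1$.*

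For instance, the system $z=w$ with $w\ne0$ yields a vector $g$ with $g^Tw=1$ and $\|g\|^*=1/\|w\|$. Thus even the familiar fact that $\|\cdot\|$ is the dual of $\|\cdot\|^*$, which we use next, follows from the lemma.

**Theorem 2.1** *(Approximate Farkas Lemmas; Lemmas 2.1 and 2.2 of [12]) Define*

$$\begin{aligned}
\alpha_x&:=\min\{\|x\|: Ax=b,\ x\ge0\},\\
\alpha_y&:=\min\{\|y\|: A^Ty+s=c,\ s\ge0\},\\
\alpha_s&:=\min\{\|s\|^*: A^Ty+s=c,\ s\ge0\},\\[4pt]
\beta_u&:=\min\{\|u\|^*: A^Ty\le u,\ b^Ty=1\},\\
\beta_v&:=\min\{\|v\|^*: Ax=v,\ c^Tx=-1,\ x\ge0\},\\
\beta_w&:=\min\{\|w\|: Ax=0,\ c^Tx=-1,\ x\ge-w\},\\[4pt]
\gamma_x&:=\min\{\|x\|: Ax=0,\ c^Tx=-1,\ x\ge0\},\\
\gamma_y&:=\min\{\|y\|: A^Ty+s=0,\ b^Ty=1,\ s\ge0\},\\
\gamma_s&:=\min\{\|s\|^*: A^Ty+s=0,\ b^Ty=1,\ s\ge0\},\\[4pt]
\delta_u&:=\min\{\|u\|^*: A^Ty+s=c,\ s\ge-u\},\\
\delta_v&:=\min\{\|v\|^*: Ax-b=v,\ x\ge0\},\\
\delta_w&:=\min\{\|w\|: Ax=b,\ x\ge-w\}.
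\end{aligned}$$

*Every feasible problem in this list attains its minimum, and*

$$\alpha_x\beta_u=\alpha_y\beta_v=\alpha_s\beta_w=1,\qquad \gamma_x\delta_u=\gamma_y\delta_v=\gamma_s\delta_w=1.$$

**Proof.** The table writes each $\alpha$- and $\gamma$-problem as a system in the variable being measured, and lists all combinations of that system. Throughout, $q\ge0$, and the other multipliers are free unless restricted.

| Value | Variable | System | $g$ | $t$ |
|---|---|---|---|---|
| $\alpha_x$ | $x$ | $Ax=b,\ x\ge0$ | $A^Ty+q$ | $b^Ty$ |
| $\alpha_y$ | $y$ | $-A^Ty\ge-c$ | $-Ax$, with $x\ge0$ | $-c^Tx$ |
| $\alpha_s$ | $s$ | $s\ge0$; $-x^Ts=-c^Tx$ whenever $Ax=0$ | $q-x$, with $Ax=0$ | $-c^Tx$ |
| $\gamma_x$ | $x$ | $Ax=0,\ -c^Tx=1,\ x\ge0$ | $A^Ty-\lambda c+q$ | $\lambda$ |
| $\gamma_y$ | $y$ | $-A^Ty\ge0,\ b^Ty=1$ | $\lambda b-Ax$, with $x\ge0$ | $\lambda$ |
| $\gamma_s$ | $s$ | $s\ge0$; $-x^Ts=\lambda$ whenever $Ax=\lambda b$ | $q-x$, with $Ax=\lambda b$ | $\lambda$ |

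In the third and sixth rows, $y$ has been eliminated using the fact that the range of a matrix is the orthogonal complement of the null space of its transpose. (The third row is handled this way in [12].) The resulting equations need only be imposed on a basis of that null space, so all six systems are finite.

Now set $t=1$ and rename $g$ as $u,-v,w,u,-v,w$ in the successive rows, with $s:=c-A^Ty$ in the fourth. The last two columns become exactly the constraints defining $\beta_u,\beta_v,\beta_w,\delta_u,\delta_v,\delta_w$. Lemma 2.1 gives the result. $\square$

When $\alpha_x=+\infty$, the theorem says that $\beta_u=0$ is attained, which is the classical Farkas lemma.

## 3 Homogeneous Self-dual Algorithms

Let $e$ be the vector of ones, and put $\bar b:=b-Ae$, $\bar c:=c-e$, and $\bar z:=c^Te+1$. The algorithms studied in Section 3 of [12] work with the formulation of Ye, Todd, and Mizuno [13]. We need only the following properties of their iterates: $x,s,\tau,\kappa,\theta>0$ and

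$$Ax=\tau b-\theta\bar b,\qquad A^Ty+s=\tau c-\theta\bar c,\qquad \kappa=b^Ty-c^Tx+\bar z\theta, \tag{3.1}$$

$$\tau\kappa\ge\sigma\theta. \tag{3.2}$$

The constant $\sigma\in(0,1)$ in the centrality assumption (3.2) is written $1-\beta$ in [12].

Fix tolerances $\epsilon_p,\epsilon_d,\epsilon_o'>0$ and thresholds $\bar\rho_p,\bar\rho_d>0$. We keep the names of the rules in [12].

- *Stopping Rule* $1a$: $\ \|Ax-b\tau\|^*\le\epsilon_p\tau$, $\ \|A^Ty+s-c\tau\|^*\le\epsilon_d\tau$, and $c^Tx-b^Ty\le\epsilon_o'\tau$.
- *Stopping Rule* $3a_p$: $\ b^Ty>\|\tau c-\theta\bar c\|^*\bar\rho_p$.
- *Stopping Rule* $3a_d$: $\ -c^Tx>\|\tau b-\theta\bar b\|^*\bar\rho_d$.

The last two inequalities are weak in [12]. Making them strict only strengthens the termination result below, and it excludes the uninformative case in which both sides vanish.

**Proposition 3.1** *Let the iterate satisfy (3.1). Under rule $3a_p$, every $x'$ feasible in (P) has $\|x'\|>\bar\rho_p$. Under rule $3a_d$, every $(y',s')$ feasible in (D) has $\|y'\|>\bar\rho_d$.*

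**Proof.** Compare the rules with

$$b^Ty=(x')^TA^Ty\le\|x'\|\,\|\tau c-\theta\bar c\|^*,\qquad -c^Tx\le-(y')^TAx\le\|y'\|\,\|\tau b-\theta\bar b\|^*.\quad\square$$

Reading a quotient with zero denominator as $+\infty$, set

$$\bar\epsilon:=\min\Big\{\frac23,\frac{\epsilon_p}{\|\bar b\|^*},\frac{\epsilon_d}{\|\bar c\|^*},\frac{\epsilon_o'}{\max(0,\bar z)}\Big\},\qquad
\bar\rho:=\max\{\bar\rho_p\|c\|^*,\bar\rho_p\|\bar c\|^*,\bar\rho_d\|b\|^*,\bar\rho_d\|\bar b\|^*,\bar z\}.$$

Since $c-\bar c=e$, we have $\bar\rho>0$.

**Theorem 3.1** *(Lemma 3.1 and Theorem 3.2 of [12]) An iterate satisfying (3.1), (3.2), and $\theta\le\sigma\bar\epsilon^2/(4\bar\rho)$ meets one of rules $1a$, $3a_p$, and $3a_d$. Hence, for fixed $\sigma$ and $\bar\rho\ge1$, an algorithm that maintains (3.1)–(3.2) and reaches $\theta\le\epsilon$ in $O(\sqrt n\ln(1/\epsilon))$ iterations stops within $O(\sqrt n\ln(\bar\rho/\bar\epsilon))$ iterations.*

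**Proof.** Suppose all three rules fail. By (3.1), the left-hand sides in rule $1a$ are $\theta\|\bar b\|^*$, $\theta\|\bar c\|^*$, and $\bar z\theta-\kappa$, so its failure forces $\tau<\theta/\bar\epsilon$. Failure of the other rules bounds each of $b^Ty$ and $-c^Tx$ by $\bar\rho(\tau+\theta)$. Using $\bar\epsilon\le2/3$, we get

$$\sigma\theta\le\tau\kappa\le\tau\bar\rho\,(2\tau+3\theta)<4\bar\rho\,\theta^2/\bar\epsilon^2,$$

contrary to the bound on $\theta$. Taking $\epsilon=\sigma\bar\epsilon^2/(4\bar\rho)$ gives the iteration count. $\square$

The condition $\bar\rho\ge1$ only makes explicit the convention of [12] that the thresholds are large. The estimate itself is Todd and Ye's, rearranged: while no rule applies, $\tau$ and $\kappa$ are both $O(\theta)$, yet their product is at least $\sigma\theta$. The gain in this section is that the rules are justified without gauge duality.

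## 4 Infeasible-interior-point Algorithms

We turn to the setting of Lemma 4.1 of [12], where $A$ has full row rank and both infeasibilities shrink by the same factor $\theta\in[0,1]$. The starting point is $x^0=s^0=\rho_0e$ and $y^0$, with $\rho_0>0$. For some $\gamma>0$, the iterate has $x,s>0$ and

$$Ax-b=\theta(Ax^0-b),\quad A^Ty+s-c=\theta(A^Ty^0+s^0-c),\quad x^Ts\ge\gamma\theta n\rho_0^2. \tag{4.1}$$

Put $\hat x:=A^T(AA^T)^{-1}b$, $\hat y:=(AA^T)^{-1}Ac$, and $\hat c:=c-A^T\hat y$. Further, let

$$\bar x:=(1-\theta)\hat x+\theta x^0,\quad \bar s:=(1-\theta)\hat c+\theta s^0,\quad \tilde x:=x-\bar x,\quad \tilde y:=y-(1-\theta)\hat y-\theta y^0.$$

The rules, with the last two again made strict, are as follows.

- *Stopping Rule* $2b$: $\ \theta\rho_0(e^Tx+e^Ts)\ge(1+\rho^*/(\gamma\rho_0))\,x^Ts$, for a given $\rho^*\ge\rho_0$.
- *Stopping Rule* $3b_p$: $\ b^T\tilde y>\|\bar s\|^*\bar\rho_p$.
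- *Stopping Rule* $3b_d$: $\ -c^T\tilde x>\|\bar x\|\bar\rho_d$.

By (4.1), $A^T\tilde y+s=\bar s$ and $A\tilde x=0$. Hence feasible $x'$ and $(y',s')$ satisfy $b^T\tilde y\le\bar s^Tx'$ and $-c^T\tilde x\le\bar x^Ts'$, respectively. So rule $3b_p$ certifies $\|x'\|>\bar\rho_p$, and rule $3b_d$ certifies $\|s'\|^*>\bar\rho_d$.

The long computation in the original proof of the next lemma reduces to the usual formula for a duality gap.

**Lemma 4.1** *(Lemma 4.1 of [12]) Assume (4.1), $\theta\ge\underline\theta>0$, and $\rho^*\ge\rho_0+2K/(n\underline\theta)$, where*

$$K:=\max\{\max(\|\hat c\|^*/\rho_0,\|e\|^*)\bar\rho_p,\ \max(\|\hat x\|/\rho_0,\|e\|)\bar\rho_d\}.$$

*Then rule $2b$ implies rule $3b_p$ or rule $3b_d$.*

**Proof.** The point $(x-\theta x^0,\,y-\theta y^0,\,s-\theta s^0)$ satisfies the equations of (P) and (D) with data $(1-\theta)b$ and $(1-\theta)c$. Computing its duality gap and using $c^T\hat x=b^T\hat y$, we find

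$$\begin{aligned}
(1-\theta)(b^T\tilde y-c^T\tilde x)&=-(x-\theta x^0)^T(s-\theta s^0)\\
&=\theta\rho_0(e^Tx+e^Ts)-x^Ts-\theta^2n\rho_0^2\\
&\ge\theta n\rho_0(\rho^*-\rho_0)\ \ge\ 2\rho_0K>0.
\end{aligned}$$

The first inequality uses rule $2b$, (4.1), and $\theta\le1$. It follows that $0<1-\theta<1$, so $b^T\tilde y$ or $-c^T\tilde x$ exceeds $\rho_0K$. By convexity of norms, $\rho_0K$ is at least both $\|\bar s\|^*\bar\rho_p$ and $\|\bar x\|\bar\rho_d$. $\square$

## 5 Concluding Remarks

All six approximate Farkas identities follow from one observation: as a ball grows toward the feasible set, or without bound if that set is empty, the normalized least-squares violations accumulate in the direction of an optimal certificate. The comparison of supports in (2.2) does the work usually assigned to closedness of cones. The stopping results above need only the easy half of these identities.

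We have not revisited Theorem 3.1 of [12], on optimal solutions of large norm, or the step-length analyses of particular algorithms behind its Theorems 4.1–4.4. Nothing proved here depends on them.

## References

[1] D. P. Bertsekas and A. E. Ozdaglar. Pseudonormality and a Lagrange multiplier theory for constrained optimization. *Journal of Optimization Theory and Applications*, 114:287–343, 2002.

[2] A. Dax. An elementary proof of Farkas' lemma. *SIAM Review*, 39:503–507, 1997.

[3] K. Fan. On systems of linear inequalities. In H. W. Kuhn and A. W. Tucker, editors, *Linear Inequalities and Related Systems*, pages 99–156. Princeton University Press, 1956.

[4] R. M. Freund. Dual gauge programs, with applications to quadratic programming and the minimum-norm problem. *Mathematical Programming*, 38:47–67, 1987.

[5] M. P. Friedlander, I. Macêdo, and T. K. Pong. Gauge optimization and duality. *SIAM Journal on Optimization*, 24:1999–2022, 2014.

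[6] M. R. Hestenes. *Optimization Theory: The Finite Dimensional Case*. Wiley, New York, 1975.

[7] W. Kager. A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678, 2022.

[8] E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80:922–925, 1973.

[9] I. Pólik and T. Terlaky. New stopping criteria for detecting infeasibility in conic optimization. *Optimization Letters*, 3:187–198, 2009.

[10] C. Pouchol, E. Trélat, and C. Zhang. Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality. arXiv:2603.11859, 2026.

[11] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

[12] M. J. Todd and Y. Ye. Approximate Farkas lemmas and stopping rules for iterative infeasible-point algorithms for linear programming. *Mathematical Programming*, 81:1–21, 1998. Numbering follows the manuscript revised in January 1996.

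[13] Y. Ye, M. J. Todd, and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Mathematics of Operations Research*, 19:53–67, 1994.
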